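\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,enumerate,mathrsfs,cite,indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\dist}{{\rm dist}}
\def\beginproof{\par\noindent {\bf Proof.}\ \ }
\def\endproof{\hskip .5cm \rule{2.2mm}{2.2mm} \vskip .4cm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On the geometry of second-order weak sharp minima of nonconvex set-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a structure theorem for the solution set of a constrained optimization problem near a second-order weak sharp minimizer. The objective and the constraint mapping are only twice continuously differentiable, the constraint set is semialgebraic and possibly nonconvex, and the constraint qualification is metric subregularity. We show that the solution set is a $C^1$ manifold on an open dense subset, and that it is covered by finitely many Lipschitz graphs whose dimension is the top dimension of this manifold part. The number of graphs and their Lipschitz constants do not depend on the objective or on the constraint mapping. In particular, the solution set has integer dimension and finite Hausdorff measure. This is a counterpart, for constrained problems, of the theorem that quadratic growth implies the Morse--Bott property. If any one hypothesis is relaxed in the natural way, every closed set can occur. We also show that the solution set is locally path connected under the linear independence constraint qualification, but not in general under the Mangasarian--Fromovitz constraint qualification.

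\vskip 10pt
\noindent {\bf Key words.}\quad second-order weak sharp minima, quadratic growth, nonisolated minima, Morse--Bott property, metric subregularity, H\"older error bound, Lipschitz graph
\end{abstract}

\section{Introduction}

We study the geometry of the solution set of the set-constrained optimization problem
\begin{equation}\label{op}
\min f(x)\quad {\rm s.t.}\quad g(x)\in K,
\end{equation}
in which $f:\R^n\to\R$ and $g:\R^n\to\R^m$ are of class $C^2$ and $K\subset\R^m$ is closed.

Our main theorem assumes that $K$ is semialgebraic. This is true for nonlinear, second-order cone and semidefinite programs, and also for problems with complementarity, cardinality or rank constraints, where $K$ is nonconvex. We do not assume that $f$ and $g$ are semialgebraic, analytic or convex. Without a growth condition, the solution set can therefore be any closed set.

Let $\Phi:=g^{-1}(K)$ be the feasible set and $S$ the set of optimal solutions of \eqref{op}. Following \cite{BS,MOYZ}, we call $\bar x\in S$ a local second-order weak sharp minimizer if, for some $\kappa,\delta>0$,
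\begin{equation}\label{qg}
f(x)\geq f(\bar x)+\kappa\,[\dist(x,S)]^2,\qquad \forall x\in\Phi\cap B_\delta(\bar x).
\end{equation}
This property, also called quadratic growth, is the second-order version of the weak sharp minima studied by Burke and Ferris \cite{BF}. It is a basic hypothesis in sensitivity and convergence analysis when solutions are not isolated. Necessary conditions and sufficient conditions for \eqref{qg} were given by Bonnans and Ioffe \cite{BI}, Studniarski and Ward \cite{SW}, Bonnans and Shapiro \cite[Section 3.5]{BS} and, for nonconvex $K$, by Ma, Ouyang, Ye and Zhang \cite{MOYZ}. These conditions involve the set $S$ itself. Those of \cite{MOYZ}, for instance, use its normal and tangent cones and second-order tangent sets taken relative to it. This raises the question of what \eqref{qg} forces the set $S$ to look like.

Without constraints the answer is known. Rebjock and Boumal \cite{RB} proved that for $f\in C^2$, condition \eqref{qg} is equivalent to the Morse--Bott property: $S$ is a $C^1$ manifold near $\bar x$, and its tangent space is the kernel of the Hessian. Feehan \cite{Fe} had obtained a related result for analytic functions. With inequality constraints this is false, as the minimization of $x_1x_2$ over $\R^2_+$ shows. It fails badly even for $C^\infty$ nonlinear programs: the solution set may branch on a Cantor set of positive length, or have infinitely many isolated points accumulating at $\bar x$ (Examples \ref{exbranch} and \ref{exmfcq}). In general it has no finite stratification into connected manifolds.

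The main purpose of this paper is to show that $S$ nevertheless has a finite structure. In Theorem \ref{main} we prove the following. Let $K$ be semialgebraic, and suppose that \eqref{qg} and the metric subregularity constraint qualification (MSCQ) hold at $\bar x$. Then the points around which $S$ is a $C^1$ manifold are dense in $S$ near $\bar x$. If $k$ is the largest dimension of such manifold pieces accumulating at $\bar x$, then for some $r>0$,
\begin{equation}\label{cover}
S\cap B_r(\bar x)\subset \Gamma_1\cup\cdots\cup\Gamma_\nu,
\end{equation}
where each $\Gamma_i$ is the graph of a $\nu$-Lipschitz mapping over a $k$-dimensional subspace. The integer $\nu$ depends only on $n$ and $K$. No strict complementarity, constant rank or second-order regularity is needed. Example \ref{exsharp} shows that every closed set can occur if $C^2$ is replaced by $C^{1,1}$, if the exponent $2$ is replaced by $2+\varepsilon$, if $K$ is convex instead of semialgebraic, or if MSCQ is dropped. In Theorem \ref{path} we further show that $S$ is locally path connected under the linear independence constraint qualification (LICQ). This fails under the Mangasarian--Fromovitz constraint qualification (MFCQ).

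The structure theorem holds, more generally, for every $C^p$ system with an error bound of order $p$ (Theorem \ref{general}). The closest earlier result in this direction is Thom's theorem \cite{Th} that the zero set of a $C^\infty$ system of equations satisfying a \L ojasiewicz inequality has a dense set of smooth points; see \cite{EK} for recent work. Bounds on the $(n-1)$-dimensional measure of zero sets of smooth functions were obtained by Yomdin \cite{Yo}, B\"ar \cite{Ba} and Rainer \cite{Ra}. Parusi\'nski and Rainer \cite{PR} found the optimal Sobolev regularity of the roots of a polynomial with differentiable coefficients. To our knowledge, the finite covering \eqref{cover} and the finiteness of the $k$-dimensional measure in arbitrary codimension are new even in Thom's setting.

The proof rests on a covering theorem in the spirit of Reifenberg \cite{Re}. Badger and Lewis \cite{BL} developed a general theory of sets that are close to some model set at each point and each scale. That hypothesis gives dimension bounds, but it allows infinite measure. In our situation one semialgebraic model, defined by the Taylor polynomials at a solution, is valid at \emph{all} small scales around that solution. Such a model is nearly conical except at a bounded number of scales. The ideas of counting nonconical scales and of using that a cone with two vertices is translation invariant come from the quantitative stratification of Cheeger and Naber \cite{CN}. The new step is to sort the points by the shapes seen at their nonconical scales, and to show that secants between points of the same type are close to finitely many $k$-dimensional subspaces.

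Section 2 collects notation and preliminary results. Section 3 proves the covering theorem. Section 4 derives the structure theorem and gives examples showing that it is sharp. Section 5 treats connectedness, and Section 6 concludes.

\section{Notations and Preliminary Results}

We write $B_r(x)$ for the closed ball with center $x$ and radius $r$, $T_A(x)$ for the contingent cone to $A$ at $x$, $\pi_E$ for the orthogonal projection onto a subspace $E$, and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. A set $A$ is a \emph{cone} if $tA=A$ for all $t>0$; it need not be convex. MSCQ holds at $\bar x\in\Phi$ if there is $\mu>0$ such that $\dist(x,\Phi)\le\mu\,\dist(g(x),K)$ for all $x$ near $\bar x$.

\begin{definition}[Lipschitz Graphs and Regular Points]
A $k$-dimensional Lipschitz graph is a set $\{e+\psi(e)\mid e\in E\}$, where $E\subset\R^n$ is a $k$-dimensional subspace and $\psi:E\to E^\perp$ is Lipschitz. It is a $(k,\nu)$-graph if $\psi$ is $\nu$-Lipschitz. A point $u$ of a set $X$ is regular of dimension $k$ if $X$ is a $k$-dimensional $C^1$ submanifold of $\R^n$ near $u$.
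\end{definition}

A $0$-dimensional graph is a point. By Kirszbraun's theorem, a set $X$ lies in a $(k,\nu)$-graph over $E$ whenever $\|u-v\|\le\nu\|\pi_E(u-v)\|$ for all $u,v\in X$.

Let $\CC$ be the family of closed subsets of $\R^n$ that contain the origin, with the metric
$$\rho(A,A'):=\sup_{z\in\R^n}\frac{|\dist(z,A)-\dist(z,A')|}{(1+\|z\|)^2}.$$
Convergence in $\rho$ is equivalent to pointwise convergence of the distance functions, and to Painlev\'e--Kuratowski convergence. The space $\CC$ is compact; see \cite[Chapter 4]{RW}. The set $(A-a)/t$ depends continuously on $A\in\CC$, $a\in A$ and $t>0$.

We use the Tarski--Seidenberg principle, cylindrical decomposition, and the following standard facts \cite[Chapters 2 and 9]{BCR}. A semialgebraic subset of $\R$ has finitely many boundary points. A bounded semialgebraic function on $(0,\infty)$ has limits at $0$ and at $\infty$. The domain of a semialgebraic mapping is a finite union of locally closed sets, on each of which the mapping is continuous. A nonempty semialgebraic set $Y$ has a regular point of dimension $\dim Y$, and $\dim({\rm cl}(Y)\setminus Y)<\dim Y$.

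In particular, if $Y\in\CC$ is semialgebraic, then $Y/R$ converges as $R\to\infty$ to a semialgebraic cone $Y^\infty$, and
\begin{equation}\label{diminf}
\dim Y^\infty\le\dim Y .
\end{equation}
Indeed, $\hat Y:=\{(sy,s)\mid y\in Y,\ s>0\}$ has dimension $\dim Y+1$, and $Y^\infty\times\{0\}\subset{\rm cl}(\hat Y)\setminus\hat Y$.

We measure the complexity of a set by the degree of its distance function.

\begin{definition}[Sets of Bounded Degree]
A polynomial $Q$ on $\R^n\times\R$ annihilates $A\in\CC$ if $Q(z,\dist(z,A))=0$ for all $z\in\R^n$. We denote by $\CC_N$ the family of sets in $\CC$ that are annihilated by a nonzero polynomial of degree at most $N$.
\end{definition}

\begin{lemma}\label{alg}
\begin{enumerate}[{\rm (i)}]
\item A nonzero polynomial $Q$ annihilates only finitely many sets, and they are semialgebraic. If $Q$ is homogeneous, they are cones.
\item $\CC_N$ is closed in $\CC$ and invariant under multiplication by positive numbers.
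\item Every semialgebraic family $\{A_b\}\subset\CC$ is contained in $\CC_N$ for some $N$.
\end{enumerate}
\end{lemma}

\beginproof
(i) By cylindrical decomposition, there are finitely many connected open semialgebraic sets $G\subset\R^n$, with dense union, such that the zero set of $Q$ in $G\times\R$ is a finite union of disjoint graphs of continuous semialgebraic functions on $G$. If $Q$ annihilates $A$, then on each $G$ the continuous function $\dist(\cdot,A)$ coincides with one of these functions. This leaves finitely many possibilities for $A$. The graph of $\dist(\cdot,A)$ is the closure of the union of the selected graphs, so $A$ is semialgebraic. If $Q$ is homogeneous, it also annihilates $tA$ for every $t>0$. The continuous mapping $t\mapsto tA$ then takes finitely many values, so it is constant.

(ii) Closedness follows by normalizing the annihilating polynomials and passing to a limit. If $Q$ annihilates $A$, then $Q(tz,ty)$ annihilates $A/t$.

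(iii) The set $\{(b,z,y)\mid y=\dist(z,A_b)\}$ is described by the signs of finitely many polynomials $q_i(b,z,y)$. Fix $b$, and let $Q$ be the product of those $q_i(b,\cdot,\cdot)$ that are not identically zero. If $Q$ were nonzero at a point of the graph of $\dist(\cdot,A_b)$, all signs would be constant near that point, and the graph would have an interior point. Hence $Q$ annihilates $A_b$, and $N=\sum_i\deg q_i$ works.
\endproof

The next lemma confines certain symmetries of a semialgebraic set to one subspace.

\begin{lemma}\label{sym}
For every semialgebraic $Y\in\CC$ there is a subspace $W(Y)$ with $\dim W(Y)\le\dim Y$ such that $w\in W(Y)$ whenever $Y-w$ is a cone or $Y-w=\alpha Y$ for some $\alpha>0$.
\end{lemma}

\beginproof
Let $E:=\{w\mid Y+sw=Y\ \text{for all}\ s\in\R\}$, which is a subspace contained in $Y$, and let $V:=\{c\mid Y-c\ \text{is a cone}\}$. Let $c,c'\in V$ and $t>0$. The homothety with center $c$ and ratio $t$, followed by the one with center $c'$ and ratio $1/t$, is the translation by $(1-1/t)(c'-c)$. Both homotheties map $Y$ onto itself, so $c'-c\in E$.

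Put $W(Y):=E$ if $V=\emptyset$, and $W(Y):=E+\R c$ with $c\in V$ otherwise. Then $E\cup V\subset W(Y)$. In the second case, since $0\in Y$, the set $Y$ contains $\{(1-t)c+e\mid t>0,\ e\in E\}$, which has nonempty interior in $W(Y)$. Thus $\dim W(Y)\le\dim Y$ in both cases.

Suppose now that $Y-w=\alpha Y$. If $\alpha=1$ and $y\in Y$, the set $\{s\mid y+sw\in Y\}$ is nonempty, semialgebraic and invariant under $s\mapsto s+1$. Its boundary is finite and invariant, hence empty, so the set is $\R$. Therefore $w\in E$. If $\alpha\ne1$, put $c:=w/(1-\alpha)$, so that $Y-c=\alpha(Y-c)$. For $y\in Y-c$, the set $\{s>0\mid sy\in Y-c\}$ is invariant under $s\mapsto\alpha s$, and for the same reason it equals $(0,\infty)$. Therefore $c\in V$ and $w\in W(Y)$.
\endproof

\section{Lipschitz coverings of sets with semialgebraic approximations}

In this section we prove the geometric result behind \eqref{cover}. Note that in the next definition the set $A$ may depend on the point $u$, but not on the scale $\|h\|$.

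\begin{definition}[Approximable Sets]\label{appr}
Let $N,\nu$ be positive integers. A set $X\in\CC$ is $(N,\nu)$-approximable if for every $u\in X\cap B_\nu(0)$ there is $A\in\CC_N$ such that
$$|\dist(h,X-u)-\dist(h,A)|\le\|h\|/\nu,\qquad\forall h\in B_\nu(0).$$
\end{definition}

\begin{theorem}[Covering Theorem]\label{reif}
For all $n$ and $N$ there is an integer $\nu$ with the following property. If $X\subset\R^n$ is $(N,\nu)$-approximable, then there is $k\in\{0,\dots,n\}$ such that
\begin{enumerate}[{\rm (i)}]
\item $X\cap B_{1/2}(0)$ is covered by at most $\nu$ $(k,\nu)$-graphs;
\item near some point of $X\cap B_\nu(0)$, the set $X$ coincides with a $k$-dimensional Lipschitz graph.
\end{enumerate}
\end{theorem}

The proof is by compactness. For the rest of this section we fix $N$ and a sequence $(X_j)$ such that $X_j$ is $(N,j)$-approximable. All sequences below may be indexed by an arbitrary infinite set of integers $j$. By \emph{centers} we mean a bounded sequence of points $u_j\in X_j$, and by \emph{scales} a sequence $t_j\in(0,1]$. We write
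$$X_j[u,t]:=(X_j-u)/t,$$
and we call a limit of $X_j[u_j,t_j]$ a \emph{blow-up} at the centers $u_j$.

For each $j$ and each $u\in X_j\cap B_j(0)$, fix a set $A_{j,u}\in\CC_N$ as in Definition \ref{appr}. That definition gives
\begin{equation}\label{same}
X_j[u_j,t_j]\to Z\quad\Longrightarrow\quad A_{j,u_j}/t_j\to Z .
\end{equation}
By Lemma \ref{alg}, every blow-up belongs to $\CC_N$ and is semialgebraic. Let
$$k:=\max\{\dim Z\mid Z\ \text{is a blow-up}\}.$$

We now attach a type to each point. Fix a nonzero polynomial of degree at most $N$ that annihilates $A_{j,u}$. Write it as $\sum_{d=0}^Nc_dQ_d$, where $c_d\ge0$ and $Q_d$ is homogeneous of degree $d$ with coefficient vector of norm one. For $d<d'$ consider the number
$$\min\{1,(c_d/c_{d'})^{1/(d'-d)}\},$$
understood as $1$ if $c_dc_{d'}=0$. As in the Newton polygon method, these are the scales at which two terms balance. Together with the number $1$, list them as
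$$1=s_1(u)\ge s_2(u)\ge\cdots\ge s_M(u)>0,\qquad M:=1+N(N+1)/2,$$
where the dependence on $j$ is suppressed. The \emph{type} of $u$ is
$$\tau_j(u):=\Big((Q_d)_{d=0}^N,\ \big(X_j[u,s_i(u)]\big)_{i=1}^M,\ \big(s_{i+1}(u)/s_i(u)\big)_{i=1}^{M-1}\Big).$$
It belongs to a compact metric space $\Xi$, the product of $N+1$ unit spheres, $\CC^M$ and $[0,1]^{M-1}$.

Let $\xi=((\bar Q_d),(Y_i),(r_i))\in\Xi$. We denote by $\FF(\xi)$ the family consisting of $Y_1,\dots,Y_M$ and of all sets annihilated by one of the $\bar Q_d$. It is finite by Lemma \ref{alg}(i). We also put
$$I(\xi):=\{a\in\{1,\dots,M\}\mid Y_a\ \text{is not a cone, and either}\ a=1\ \text{or}\ r_{a-1}=0\}.$$

\begin{lemma}\label{scales}
Let $u_j$ be centers and $t_j$ scales such that $\tau_j(u_j)\to\xi$ and $X_j[u_j,t_j]\to Z$.
\begin{enumerate}[{\rm (i)}]
\item If $Z$ is a cone, then $Z\in\FF(\xi)$.
\item If $Z$ is not a cone, then there are $a\in I(\xi)$ and $\lambda\in(0,\infty)$ such that $Z=Y_a/\lambda$ and, along a subsequence, $t_j/s_a(u_j)\to\lambda$.
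\end{enumerate}
\end{lemma}

\beginproof
Passing to a subsequence, we may assume that $t_j/s_i(u_j)\to\lambda_i\in[0,\infty]$ for every $i$.

Suppose first that some $\lambda_i$ lies in $(0,\infty)$, and let $a$ be the smallest such index. Then $Z=Y_a/\lambda_a$. If $a>1$, then $\lambda_{a-1}=\lambda_ar_{a-1}$, so the minimality of $a$ gives $r_{a-1}=0$. Hence $Z=Y_a\in\FF(\xi)$ if $Z$ is a cone, and $a\in I(\xi)$ if it is not.

Suppose next that every $\lambda_i$ is $0$ or $\infty$. Since $t_j\le1=s_1(u_j)$, we have $t_j\to0$. Let $\sum_dc_{d,j}Q_{d,j}$ be the polynomial attached to $u_j$. We may assume that
$$\omega_{d,j}:=\frac{c_{d,j}t_j^d}{\max_{d'}c_{d',j}t_j^{d'}}\to\omega_d\in[0,1]\qquad(0\le d\le N).$$
At least one $\omega_d$ equals $1$. If $\omega_d,\omega_{d'}>0$ for some $d<d'$, then $(c_{d,j}/c_{d',j})^{1/(d'-d)}/t_j$ has a limit in $(0,\infty)$. As $t_j\to0$, the numerator is one of the $s_i(u_j)$ for all large $j$, which contradicts the assumption on the $\lambda_i$. So exactly one $\omega_d$ is nonzero. By homogeneity,
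$$\sum_{d'}\omega_{d',j}\,Q_{d',j}\big(z,\dist(z,A_{j,u_j}/t_j)\big)=0,\qquad\forall z\in\R^n .$$
Passing to the limit with \eqref{same}, we see that $\bar Q_d$ annihilates $Z$. Thus $Z\in\FF(\xi)$, and $Z$ is a cone by Lemma \ref{alg}(i).
\endproof

The following lemma is the key step. It controls the secants between points of almost the same type.

\begin{lemma}\label{secant}
For $\xi\in\Xi$, let $\Sigma(\xi)$ be the union of the subspaces $W(Y)$ over all semialgebraic $Y\in\FF(\xi)$ with $\dim Y\le k$. Let $u_j\ne v_j$ be points of $X_j\cap B_{1/2}(0)$ such that $\tau_j(u_j)\to\xi$, $\tau_j(v_j)\to\xi$ and $(v_j-u_j)/\|v_j-u_j\|\to w$. Then $w\in\Sigma(\xi)$.
\end{lemma}

\beginproof
Put $t_j:=\|v_j-u_j\|\le1$. Along a subsequence, $X_j[u_j,t_j]\to Z$, and then $X_j[v_j,t_j]\to Z':=Z-w$. By Lemma \ref{scales}, $Z=Y/\lambda$ and $Z'=Y'/\lambda'$ with $Y,Y'\in\FF(\xi)$ and $\lambda,\lambda'>0$. Both $Y$ and $Y'$ are semialgebraic of dimension at most $k$. If $Z'$ is a cone, then so is $Y-\lambda w$, and $w\in W(Y)$ by Lemma \ref{sym}. Likewise $w\in W(Y')$ if $Z$ is a cone.

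Assume that neither is a cone. By Lemma \ref{scales}(ii), we can take $Y=Y_a$ and $Y'=Y_b$ with $a,b\in I(\xi)$ and, along a subsequence,
$$t_j/s_a(u_j)\to\lambda,\qquad t_j/s_b(v_j)\to\lambda'.$$
We claim that $a=b$. By the definition of $I(\xi)$,
\begin{equation}\label{sep}
\frac{s_{i'}(u_j)}{s_i(u_j)}\to0\qquad\text{whenever}\ i<i'\ \text{and}\ i'\in I(\xi).
\end{equation}
Let $i\in I(\xi)$ with $i<a$. By \eqref{sep}, $\|v_j-u_j\|/s_i(u_j)\to0$. Hence $X_j[v_j,s_i(u_j)]\to Y_i$, which is not a cone. Apply Lemma \ref{scales}(ii) with the centers $v_j$ and the scales $s_i(u_j)$, for each such $i$ in turn. Along a subsequence, we obtain indices $\sigma(i)\in I(\xi)$ such that $s_i(u_j)/s_{\sigma(i)}(v_j)$ has a limit in $(0,\infty)$.

The mapping $\sigma$ is injective by \eqref{sep}. Moreover $s_b(v_j)/s_{\sigma(i)}(v_j)\to0$, so $\sigma(i)<b$. Thus $I(\xi)$ has at least as many elements below $b$ as below $a$. Since $b\in I(\xi)$, this gives $a\le b$. Exchanging $u_j$ and $v_j$ proves the claim.

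It follows that $Y_a-\lambda w=\lambda Z'=(\lambda/\lambda')Y_a$, and Lemma \ref{sym} gives $w\in W(Y_a)$.
\endproof

\begin{lemma}\label{upper}
There is an integer $\nu_0$ such that, for every $j\ge\nu_0$, the set $X_j\cap B_{1/2}(0)$ is covered by at most $\nu_0$ $(k,\nu_0)$-graphs.
\end{lemma}

\beginproof
Fix $\xi\in\Xi$. The set $\Sigma(\xi)$ is a finite union of subspaces of dimension at most $k$. Hence there is a $k$-dimensional subspace $E$ such that $E^\perp$ contains no unit vector of $\Sigma(\xi)$. We claim that there is an integer $\nu_\xi$ such that
$$\|u-v\|\le\nu_\xi\|\pi_E(u-v)\|$$
whenever $j\ge\nu_\xi$ and $u,v\in X_j\cap B_{1/2}(0)$ have types at distance less than $1/\nu_\xi$ from $\xi$. Otherwise we would find sequences as in Lemma \ref{secant} with $w\in E^\perp$, which is impossible. So for each $j\ge\nu_\xi$, the points with such types lie in one $(k,\nu_\xi)$-graph. Finitely many of the open balls with center $\xi$ and radius $1/\nu_\xi$ cover $\Xi$, and the lemma follows.
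\endproof

It remains to show that the dimension $k$ is attained by the sets $X_j$ themselves, and not only by their limits.

\begin{lemma}\label{lower}
There are centers $u_j$ such that, for infinitely many $j$, the set $X_j$ coincides near $u_j$ with a $k$-dimensional Lipschitz graph.
\end{lemma}

\beginproof
\emph{Step 1: a chain of maximal length.} A \emph{chain of length} $\ell\ge0$ consists of centers $u_j$ and scales $t_j^1,\dots,t_j^{\ell+1}$ such that
\begin{itemize}
\item for $1\le i\le\ell$, we have $t_j^{i+1}/t_j^i\to0$, and $X_j[u_j,t_j^i]$ converges to a set that is not a cone;
\item $X_j[u_j,t_j^{\ell+1}]$ converges to a $k$-dimensional subspace.
\end{itemize}
Every chain has length at most $M$. Indeed, we may assume that $\tau_j(u_j)$ converges. By Lemma \ref{scales}(ii), along a subsequence each $t_j^i$ with $i\le\ell$ is comparable to some $s_a(u_j)$, and different $i$ give different $a$.

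We shall use the following construction twice. Suppose that $X_j[v_j,\sigma_j]\to Y$ and that $y$ is a regular point of $Y$ of dimension $k$. Choose $v_j'\in X_j$ with $(v_j'-v_j)/\sigma_j\to y$. Since $(Y-y)/t\to T_Y(y)$ as $t\downarrow0$, a diagonal argument gives scales $\sigma_j'$ such that
\begin{equation}\label{zoom}
\sigma_j'/\sigma_j\to0,\qquad X_j[v_j',\sigma_j]\to Y-y,\qquad X_j[v_j',\sigma_j']\to T_Y(y).
\end{equation}
Applied to a blow-up of dimension $k$, this produces a chain of length $0$. We can therefore fix a chain of maximal length $\ell$. Put $t_j:=t_j^{\ell+1}$ and $E:=\lim X_j[u_j,t_j]$.

\emph{Step 2: flatness at all smaller scales.} We claim that
\begin{equation}\label{flat}
\varepsilon_j:=\sup\{\rho(X_j[v,s],E)\mid v\in X_j\cap B_{t_j}(u_j),\ 0<s\le t_j\}\to0 .
\end{equation}
Suppose not. Along a subsequence there are $\varepsilon>0$ and $v_j\in X_j\cap B_{t_j}(u_j)$ such that $\rho(X_j[v_j,s],E)\ge\varepsilon$ for some $s\le t_j$. We may assume that $\tau_j(v_j)\to\xi$ and that $(v_j-u_j)/t_j$ converges. The limit lies in $E$, so $X_j[v_j,t_j]\to E$. Since $\FF(\xi)$ is finite, we may decrease $\varepsilon$ so that all its members other than $E$ are at distance greater than $\varepsilon$ from $E$. By Lemma \ref{scales}(i),
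\begin{equation}\label{iso}
\text{a blow-up $Z$ at the centers $v_j$ that is a cone with $\rho(Z,E)\le\varepsilon$ equals $E$.}
\end{equation}

For large $j$, let $\sigma_j$ be the largest $s\le t_j$ with $\rho(X_j[v_j,s],E)\ge\varepsilon$. By continuity,
\begin{equation}\label{stop}
\rho(X_j[v_j,\sigma_j],E)=\varepsilon,\qquad\rho(X_j[v_j,s],E)\le\varepsilon\quad\forall s\in[\sigma_j,t_j].
\end{equation}
We may assume that $X_j[v_j,\sigma_j]\to Y$. Then $\rho(Y,E)=\varepsilon$, so $Y$ is not a cone by \eqref{iso}. Also $\sigma_j/t_j\to0$, since otherwise $Y$ would be a positive multiple of $E$. Hence \eqref{stop} gives $\rho(Y/R,E)\le\varepsilon$ for all $R\ge1$, and so $\rho(Y^\infty,E)\le\varepsilon$. The cone $Y^\infty$ is a blow-up at the centers $v_j$, with scales $R_j\sigma_j\le t_j$, where $R_j\to\infty$ sufficiently slowly. Therefore $Y^\infty=E$ by \eqref{iso}. Now \eqref{diminf} and the definition of $k$ yield $\dim Y=k$.

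Let $y$ be a regular point of $Y$ of dimension $k$. The set $Y-y$ is not a cone. Otherwise it would equal $T_Y(y)$, and $Y$ would be an affine subspace containing $0$, hence a cone. Take $v_j'$ and $\sigma_j'$ as in \eqref{zoom}. Since $\|v_j'-u_j\|=O(t_j)$, the sets $X_j[v_j',t_j^i]$ and $X_j[u_j,t_j^i]$ have the same limit for $i\le\ell$. Thus the centers $v_j'$ and the scales $t_j^1,\dots,t_j^\ell,\sigma_j,\sigma_j'$ form a chain of length $\ell+1$. This contradiction proves \eqref{flat}.

\emph{Step 3: construction of the graph.} Fix $j$ with $\varepsilon_j\le1/16$ and drop the index $j$. Using \eqref{flat} with $s=\|h\|$, we obtain
\begin{equation}\label{quarter}
|\dist(v+h,X)-\dist(h,E)|\le\|h\|/4,\qquad\forall v\in X\cap B_t(u),\ \|h\|\le t .
\end{equation}
Let $X':=X\cap B_{t/2}(u)$. For $v,v'\in X'$, the choice $h=v'-v$ gives $\|v'-v\|\le\frac43\|\pi_E(v'-v)\|$. So $X'$ lies in a Lipschitz graph over $E$.

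It suffices to show that $\pi_E(X')$ contains every $e\in E$ with $\|e-\pi_Eu\|\le t/10$. Let $v$ minimize $\|e-\pi_Ev\|$ over $X'$, and put $h:=e-\pi_Ev\in E$. Then $\|h\|\le t/10$ and $\|v-u\|\le\frac43\cdot\frac t5$. By \eqref{quarter} there is $v'\in X$ with $\|v'-v-h\|\le\|h\|/4$. Since $\|v'-u\|\le\frac{4t}{15}+\frac t8<\frac t2$, we have $v'\in X'$. As $\|e-\pi_Ev'\|\le\|h\|/4$, the minimality of $v$ forces $h=0$.
\endproof

\noindent{\bf Proof of Theorem \ref{reif}.}\ \
If the theorem is false, then for every $j$ there is an $(N,j)$-approximable set $X_j$ for which the conclusion fails with $\nu=j$. Apply Lemmas \ref{upper} and \ref{lower} to this sequence. Since centers are bounded, they show that (i) and (ii) hold with $\nu=j$ and the same $k$ for infinitely many $j$. This is a contradiction.
\endproof

\section{Structure of second-order weak sharp minima}

In this section we apply Theorem \ref{reif} to problem \eqref{op}. It is convenient to treat error bounds of any integer order $p\ge1$ first. Let $F:\R^n\to\R^q$ be of class $C^p$, let $D\subset\R^q$ be closed and semialgebraic, and let $S=F^{-1}(D)$. Assume that there are an open set $U$ and $\beta>0$ such that
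\begin{equation}\label{eb}
\beta\,[\dist(x,S)]^p\le\dist(F(x),D),\qquad\forall x\in U .
\end{equation}

Let $P_u(h)$ be the Taylor polynomial of order $p$ of $h\mapsto F(u+h)$ at $h=0$. For a polynomial mapping $P:\R^n\to\R^q$ of degree at most $p$ and for $\eta>0$, put
$$A(P,\eta):=\{0\}\cup\{h\in\R^n\mid\dist(P(h),D)\le\eta\|h\|^p\}.$$
These sets form a semialgebraic family in $\CC$, with parameters $\eta$ and the coefficients of $P$. By Lemma \ref{alg}(iii), they belong to $\CC_N$ for some $N$ depending only on $n$, $p$ and $D$. Define
$$\Delta(P,z):=\lim_{\eta\downarrow0}\ \lim_{t\downarrow0}\ \dist(z,A(P,\eta)/t).$$
The distances are bounded by $\|z\|$. The inner limit exists by semialgebraicity and the outer one by monotonicity. The function $\Delta$ is semialgebraic.

\begin{lemma}\label{taylor}
Let $\bar x\in S\cap U$ and $\eta>0$. There is $r_0>0$ with $B_{3r_0}(\bar x)\subset U$ such that, for all $u\in S\cap B_{r_0}(\bar x)$ and $\|h\|\le r_0$,
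\begin{equation}\label{tay}
0\le\dist(h,S-u)-\dist(h,A(P_u,\eta))\le2(2\eta/\beta)^{1/p}\|h\| .
\end{equation}
Moreover, $(S-\bar x)/t$ converges as $t\downarrow0$ to $T_S(\bar x)=\{z\mid\Delta(P_{\bar x},z)=0\}$.
\end{lemma}

\beginproof
Since $F$ is $C^p$, we can choose $r_0$ so that $B_{3r_0}(\bar x)\subset U$ and $\|F(u+h')-P_u(h')\|\le\eta\|h'\|^p$ for $u\in B_{r_0}(\bar x)$ and $\|h'\|\le2r_0$. Both sets in \eqref{tay} contain $0$, so a point $h'$ nearest to $h$ in either of them satisfies $\|h'\|\le2\|h\|$. If $h'\in S-u$, then $h'\in A(P_u,\eta)$, which gives the first inequality. If $h'\in A(P_u,\eta)$, then $\dist(F(u+h'),D)\le2\eta\|h'\|^p$. By \eqref{eb}, $\dist(h',S-u)\le(2\eta/\beta)^{1/p}\|h'\|$, which gives the second.

Now take $u=\bar x$ and $h=tz$ in \eqref{tay}, divide by $t$, and let $t\downarrow0$ and then $\eta\downarrow0$. This shows that $\dist(z,(S-\bar x)/t)\to\Delta(P_{\bar x},z)$ for every $z$.
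\endproof

\begin{lemma}\label{smooth}
If $S$ coincides with a $k$-dimensional Lipschitz graph near $u\in S\cap U$, then every neighborhood of $u$ contains a regular point of $S$ of dimension $k$.
\end{lemma}

\beginproof
We may assume that $0<k<n$. Let $\psi:E\to E^\perp$ define the graph, and put $u(e):=e+\psi(e)$. Let $G\subset E$ be an arbitrarily small open ball around $\pi_Eu$, and let $e_1,\dots,e_k$ be a basis of $E$.

Fix $e\in G$. The mappings $(\psi(e+t\,\cdot)-\psi(e))/t$ are uniformly Lipschitz and vanish at $0$. By Lemma \ref{taylor}, each of their subsequential limits as $t\downarrow0$ has the graph $T_S(u(e))$. Hence the one-sided derivative $\psi'(e;e_i)$ exists, and it is the unique $b_i\in E^\perp$ with $\Delta(P_{u(e)},e_i+b_i)=0$.

Let $\mathcal P$ be the set of all $P$ such that, for each $i$, the equation $\Delta(P,e_i+b_i)=0$ has exactly one solution $b_i(P)\in E^\perp$. The set $\mathcal P$ and the mapping $b=(b_1,\dots,b_k)$ are semialgebraic. So $\mathcal P$ is a finite union of locally closed sets on each of which $b$ is continuous. Their preimages under the continuous mapping $e\mapsto P_{u(e)}$ are locally closed and cover $G$. One of them is somewhere dense and, being open in its closure, contains a ball. On this ball the right partial derivatives $\psi'(e;e_i)=b_i(P_{u(e)})$ of the Lipschitz mapping $\psi$ are continuous. Therefore $\psi$ is $C^1$ there.
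\endproof

We denote by $k(\bar x)$ the largest $k$ such that every neighborhood of $\bar x$ contains a regular point of $S$ of dimension $k$. Part (i) of the next theorem shows that it is well defined.

\begin{theorem}\label{general}
There is an integer $\nu$, depending only on $n$, $p$ and $D$, such that the following assertions hold for every $C^p$ mapping $F$ satisfying \eqref{eb}.
\begin{enumerate}[{\rm (i)}]
\item The regular points of $S$ in $U$ form an open dense subset of $S\cap U$.
\item For every $\bar x\in S\cap U$ there is $r>0$ such that $S\cap B_r(\bar x)$ is covered by at most $\nu$ $(k(\bar x),\nu)$-graphs.
\end{enumerate}
\end{theorem}

\beginproof
Let $\nu$ be given by Theorem \ref{reif} for $n$ and $N$. Fix $\bar x\in S\cap U$, choose $\eta$ with $2(2\eta/\beta)^{1/p}=1/\nu$, and take $r_0$ from Lemma \ref{taylor}. For $0<s\le r_0/\nu$, the set $(S-\bar x)/s$ is $(N,\nu)$-approximable by \eqref{tay} and Lemma \ref{alg}(ii). By Theorem \ref{reif} and Lemma \ref{smooth}, there is $k_s$ such that $S\cap B_{s/2}(\bar x)$ is covered by at most $\nu$ $(k_s,\nu)$-graphs and $B_{2\nu s}(\bar x)$ contains a regular point of dimension $k_s$.

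Letting $s\downarrow0$ proves the density in (i), and openness is clear. For small $s$, all regular points in $B_{2\nu s}(\bar x)$ have dimension at most $k(\bar x)$, so $k_s\le k(\bar x)$. Conversely $k_s\ge k(\bar x)$, because a manifold cannot be covered by finitely many Lipschitz graphs of lower dimension. This proves (ii).
\endproof

For $p=1$, Theorem \ref{general} describes the feasible set of every $C^1$ system $g(x)\in K$ that satisfies MSCQ, with $K$ semialgebraic. For $F\in C^\infty$ and $D=\{0\}$, it applies under a \L ojasiewicz inequality with any exponent. In that case (i) is due to Thom \cite{Th}, with $C^\infty$ manifolds.

The theorem also applies to $F(z,s)=z^p+a_1(s)z^{p-1}+\cdots+a_p(s)$ with $z\in\mathbb C$, $s\in\R$ and $a_i\in C^p$, since factoring the polynomial gives \eqref{eb} with $\beta=1$. Thus the graph of the roots lies locally in finitely many Lipschitz curves, and continuous roots have locally bounded variation. The last fact is known, in a sharper form, from \cite{PR}.

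We now return to problem \eqref{op} and its solution set $S$.

\begin{theorem}[Structure Theorem]\label{main}
Let $K\subset\R^m$ be closed and semialgebraic. There is an integer $\nu$, depending only on $n$ and $K$, with the following property. Let $f$ and $g$ be $C^2$, let $\bar x$ be a local second-order weak sharp minimizer of problem \eqref{op}, and suppose that MSCQ holds at $\bar x$. Then there is $r>0$ such that
\begin{enumerate}[{\rm (i)}]
\item every point of $S\cap B_r(\bar x)$ lies in the closure of the set of regular points of $S$;
\item $S\cap B_r(\bar x)$ is covered by at most $\nu$ $(k(\bar x),\nu)$-graphs.
\end{enumerate}
\end{theorem}

\beginproof
Put $F:=(f-f(\bar x),g)$ and $D:=(-\infty,0]\times K$. Then $S=F^{-1}(D)$, and by Theorem \ref{general} it suffices to verify \eqref{eb} with $p=2$ near $\bar x$. Let $\theta(x):=\dist(F(x),D)$. Let $\mu$ be the constant in MSCQ and $l$ a Lipschitz constant of $f$ near $\bar x$.

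For $x$ close to $\bar x$ we have $\theta(x)\le1$, and a point $y\in\Phi$ nearest to $x$ is close to $\bar x$ and satisfies $\|x-y\|\le\mu\theta(x)$. By \eqref{qg},
$$\kappa[\dist(y,S)]^2\le f(y)-f(\bar x)\le f(x)-f(\bar x)+l\mu\theta(x)\le(1+l\mu)\theta(x).$$
Hence $[\dist(x,S)]^2\le2\big((1+l\mu)/\kappa+\mu^2\big)\theta(x)$, as required.
\endproof

At a regular point $u$ near $\bar x$, the problem has the Morse--Bott property in the following sense. Consider the second subderivative
$$q_u(d):=\liminf_{t\downarrow0,\ d'\to d,\ u+td'\in\Phi}\frac{f(u+td')-f(u)}{t^2/2}.$$
It vanishes on $T_S(u)$, and \eqref{qg} gives $q_u(d)\ge2\kappa[\dist(d,T_S(u))]^2$; compare \cite[Theorem 3.3]{MOYZ}. So the zero set of $q_u$ is exactly the tangent space of the manifold $S$ at $u$.

For a nonlinear program under MFCQ, $q_u$ is $+\infty$ off the critical cone, and on that cone it is the maximum of the Hessian form of the Lagrangian over all multipliers \cite[Chapter 13]{RW}. Theorem \ref{main}(i) thus gives a necessary condition for \eqref{qg}: on an open dense set of solutions near $\bar x$, the critical directions where this maximum vanishes form a linear subspace.

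\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, let $k:=k(\bar x)$. For all sufficiently small $r>0$ the following assertions hold.
\begin{enumerate}[{\rm (i)}]
\item The Hausdorff and box dimensions of $S\cap B_r(\bar x)$ equal $k$, and $\mathcal H^k(S\cap B_r(\bar x))>0$. Moreover $\mathcal H^k(S\cap B_s(x))\le cs^k$ for every ball $B_s(x)\subset B_r(\bar x)$, where $c$ depends only on $n$ and $K$.
\item Either $\bar x$ is an isolated solution, or every neighborhood of $\bar x$ contains a $C^1$ arc of solutions.
\item As $\varepsilon\downarrow0$, the least number of balls of radius $\sqrt\varepsilon$ that cover the set of approximate solutions
$$S_\varepsilon:=\{x\in B_r(\bar x)\mid f(x)\le f(\bar x)+\varepsilon,\ \dist(g(x),K)\le\varepsilon\}$$
lies between two positive multiples of $\varepsilon^{-k/2}$.
\end{enumerate}
\end{corollary}

\beginproof
Take $r$ so small that \eqref{eb} and the covering hold on $B_{2r}(\bar x)$. The set $S\cap B_r(\bar x)$ contains a $k$-dimensional manifold. The part of a $(k,\nu)$-graph in a ball of radius $s$ lies in a $(1+\nu)$-Lipschitz image of a $k$-dimensional ball of radius $s$. These two facts give (i). They also give (iii), because \eqref{eb} yields
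$$S\cap B_r(\bar x)\subset S_\varepsilon\subset(S\cap B_{2r}(\bar x))+B_{\sqrt{2\varepsilon/\beta}}(0).$$
Finally, $S\cap B_r(\bar x)$ is finite if $k=0$, which gives (ii).
\endproof

We give two examples. The first shows that the hypotheses of Theorem \ref{main} are needed. The second shows that the dense set of regular points need not have full measure.

\begin{example}\label{exsharp}\rm
Let $X\subset\R^n$ be any nonempty closed set, and let $\omega$ be its regularized distance \cite[Chapter VI, Theorem 2]{St}. Thus $\omega$ lies between two positive multiples of $\dist(\cdot,X)$, is $C^\infty$ off $X$, and satisfies $|\partial^\alpha\omega|\le c_\alpha[\dist(\cdot,X)]^{1-|\alpha|}$ there.

(i) The function $\omega^2$ is $C^{1,1}$. Its unconstrained minimization satisfies \eqref{qg} with $S=X$.

(ii) For $\varepsilon>0$, the function $\omega^{2+\varepsilon}$ is $C^2$. Its unconstrained minimization satisfies \eqref{qg} with the exponent $2+\varepsilon$ in place of $2$, and $S=X$.

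(iii) By (i), $\omega^2+c\|\cdot\|^2$ is convex for large $c$. Let $K$ be its epigraph, and minimize $t$ subject to $(x,t+c\|x\|^2)\in K$. The set $K$ is closed and convex, and the constraint mapping is a polynomial diffeomorphism, so MSCQ holds. The constraint reads $t\ge\omega(x)^2$, so \eqref{qg} holds with $S=X\times\{0\}$.

(iv) Let $f=0$ and $K=\{0\}$, and let $g$ be a $C^\infty$ function with zero set $X$. Then $S=X$, and every hypothesis except possibly MSCQ holds.
\end{example}

\begin{example}\label{exbranch}\rm
Let $\varphi\ge0$ be a $C^\infty$ function on $\R$ whose zero set $Z$ is a Cantor set of positive length. Consider the problem
$$\min\ f(x):=(x_1+x_2-\varphi(x_3))^2+x_1x_2\quad{\rm s.t.}\quad x_1\ge0,\ x_2\ge0,$$
which satisfies LICQ. Its solution set is the union of the curves $\{(\varphi(s),0,s)\}$ and $\{(0,\varphi(s),s)\}$. If $0\le x_2\le x_1$, then $x_2\le\sqrt{f(x)}$ and $|x_1-\varphi(x_3)|\le2\sqrt{f(x)}$. By symmetry, \eqref{qg} holds with $\kappa=1/5$ at every solution. Every neighborhood of a point $(0,0,s)$ with $s\in Z$ contains a closed loop of $S$. So $k=1$, and the points that are not regular have positive $\mathcal H^1$ measure.
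\end{example}

\section{Connectedness of second-order weak sharp minima}

In this section we ask whether the solutions near $\bar x$ are joined to $\bar x$ within $S$. The answer depends on the constraint qualification. The set $K$ need not be semialgebraic here.

\begin{definition}[Conic Points]
The set $\Phi$ is $C^2$-conic at $\bar x\in\Phi$ if there are a closed cone $C\subset\R^n$ and a $C^2$ diffeomorphism $\Psi$ from a neighborhood of $0$ onto a neighborhood of $\bar x$ such that $\Psi(0)=\bar x$, and $\Psi(z)\in\Phi$ if and only if $z\in C$.
\end{definition}

This holds for nonlinear programs under LICQ and for programs with complementarity constraints under MPEC-LICQ, since the active constraint functions can be taken as coordinates. It also holds when $g$ is affine and $K$ is a finite union of convex polyhedra. In these cases it holds at all feasible points near $\bar x$.

\begin{theorem}\label{path}
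Let $\bar x$ be a local second-order weak sharp minimizer of problem \eqref{op}, and let $\Phi$ be $C^2$-conic at $\bar x$. For every $\varepsilon>0$ there is $r>0$ such that each $u\in S\cap B_r(\bar x)$ is joined to $\bar x$ by a path in $S$ of length at most $(1+\varepsilon)\|u-\bar x\|$. In particular, if $\Phi$ is $C^2$-conic at all its points near $\bar x$, then $S$ is locally path connected near $\bar x$.
\end{theorem}

\beginproof
Composing $\Psi$ with a linear mapping, we may assume that $\nabla\Psi(0)$ is the identity. On small balls, $\Psi$ then changes distances by factors arbitrarily close to one. So it suffices to treat the case where $\bar x=0$, $f(0)=0$ and $\Phi\cap B_\delta(0)=C\cap B_\delta(0)$.

Fix $\gamma\in(0,1)$ with $(1+\gamma)/(1-\gamma)\le1+\varepsilon$. Choose $r\le\delta/2$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|\le2\kappa\gamma^2$ on $B_r(0)$. Let $u\in S\cap B_r(0)$ and $\phi(t):=f(tu)$. Then $\phi\ge0$ on $[0,2]$ and $\phi(0)=\phi(1)=0$, so $\phi'(1)=0$. By Taylor's formula at $t=1$, the function $\phi''$ vanishes somewhere in $(0,1)$. Hence $|\phi''|\le2\kappa\gamma^2\|u\|^2$ on $[0,1]$, and $\phi(1-s)\le\kappa\gamma^2s^2\|u\|^2$. By \eqref{qg},
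\begin{equation}\label{star}
\dist((1-s)u,S)\le\gamma s\|u\|,\qquad\forall u\in S\cap B_r(0),\ s\in(0,1).
\end{equation}

Fix $s\in(0,1)$, put $u_0:=u$, and let $u_{i+1}$ be a point of $S$ nearest to $(1-s)u_i$. By \eqref{star} and induction,
$$\|u_{i+1}\|\le(1-(1-\gamma)s)\|u_i\|,\qquad\|u_{i+1}-u_i\|\le(1+\gamma)s\|u_i\|.$$
The polygonal path through the points $u_i$ joins $u$ to $0$. It has length at most $\frac{1+\gamma}{1-\gamma}\|u\|$ and stays within distance $2s\|u\|$ of $S$. Parametrize it on $[0,1]$ with constant speed and let $s\downarrow0$. The Arzel\`a--Ascoli theorem gives the required path in $S$. The last assertion follows because \eqref{qg} also holds at all solutions near $\bar x$.
\endproof

The next example shows that MFCQ is not enough for this conclusion. It also shows that the Lipschitz graphs in Theorem \ref{main} cannot be replaced by $C^1$ graphs.

\begin{example}\label{exmfcq}\rm
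Let $b(s):=e^{-1/s^2}$ and $a(s):=b(s)\sin(1/s)$, with $a(0)=b(0)=0$. Both functions are $C^\infty$, and $b$ is $1$-Lipschitz. For $(w,z,s)\in\mathbb C\times\R\times\R=\R^4$, put
$$G(w,z,s):=\big(w^2-a(s),\ zw,\ z(z-b(s))\big)\in\mathbb C\times\mathbb C\times\R=\R^5 .$$
Consider the problem
$$\min\ t\quad{\rm s.t.}\quad -t\le G_i(w,z,s)\le t,\quad i=1,\dots,5,$$
which satisfies MFCQ everywhere. Its solution set is $S=G^{-1}(0)\times\{0\}$. With $s_l:=1/(l\pi)$,
$$G^{-1}(0)=\{(w,0,s)\mid w^2=a(s)\}\cup\{(0,b(s_l),s_l)\mid l\in\mathbb Z\setminus\{0\}\}.$$
The points of the second set are isolated and accumulate at the origin.

To verify \eqref{qg} at the origin, let $|s|\le1/\pi$ and $\theta:=\|G(w,z,s)\|^{1/2}>0$. We show that $\dist((w,z,s),G^{-1}(0))\le3\theta$. If $|z|\le2\theta$, this holds because one square root of $a(s)$ is within $\theta$ of $w$. If $|z|>2\theta$, then
$$|w|\le\theta/2,\qquad|z-b(s)|\le\theta/2,\qquad b(s)\ge3\theta/2,\qquad|a(s)|\le5\theta^2/4 .$$
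Hence $s\ne0$ and $|\sin(1/s)|\le\theta$. Let $l\pi$ be the multiple of $\pi$ nearest to $1/s$. Then $l\ne0$ and $|s-s_l|=|ss_l|\,|1/s-l\pi|\le\theta$. So $(w,z,s)$ is within $3\theta$ of $(0,b(s_l),s_l)$. At feasible points $\|G\|\le\sqrt5\,t$, and \eqref{qg} follows.

Here $k(0)=1$. Since $a'(s_l)\ne0$, the solution $x_l:=(0,0,s_l,0)$ is not isolated, and $T_S(x_l)$ is orthogonal to the $s$-axis. Suppose that finitely many one-dimensional $C^1$ graphs cover $S$ near the origin. Then one of them passes through infinitely many $x_l$ with tangent orthogonal to the $s$-axis. Its tangent at the origin would be both parallel and orthogonal to that axis, which is impossible.
\end{example}

\section{Conclusions}

We have shown that second-order weak sharpness restricts the geometry of the solution set of a constrained problem, even when the data are only $C^2$ and the constraint set is nonconvex. Under MSCQ and for semialgebraic $K$, the solution set is a manifold on an open dense subset and lies locally in a bounded number of Lipschitz graphs of its own dimension. Under LICQ it is also locally path connected. Two questions remain. The constant $\nu$ comes from a compactness argument, and we have no explicit bound for it. Our proof also uses polynomial equations for distance functions, so it does not cover sets $K$ that are definable only in a larger o-minimal structure, such as the exponential cone.

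\end{document}
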